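# The Exchange Rate Between Judge Queries and Human Labels in Top-k Identification with Unknown Bias Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased LLM judges can replace most human labels when the features that drive their bias are known. We determine what this costs when the features are unknown. We consider fixed-confidence top-$k$ identification among $N$ models with $M$ judges, in a Gaussian factor-bias model of rank $r\le\min\{M-1,N/2\}$. A worst-case saving in labels requires the judges' biases to be bounded away from a common mode. Given such a bound and the noise levels, we find the minimax trade-off between the two resources at every error level $\delta\le 1/10$, up to factors polylogarithmic in $N$. Let $\lambda=\log(1/\delta)$, and measure the panel queries $J$ and human labels $H$ in units of noise variance over squared gap. For gaps below the noise level, identification is possible exactly when $H\gtrsim N\lambda$, or when $H\gtrsim r\lambda$ and

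$$J\gtrsim N\sqrt{\lambda(M+\lambda)}+\frac{\lambda Nr^2}{H}+\sqrt{\frac{\lambda NMr^3}{H}}.$$

The lower bound covers all adaptive procedures. The matching algorithm needs neither the rank nor a spectral gap, and it requests all human labels in one batch. The optimal cost has terms of order $\lambda^{1/2}$ and $\lambda^{1/3}$, and can exceed the usual characteristic-time bound by a polynomial factor.

## 1 Introduction

An LLM judge is cheap to query, but its score mixes a model's quality with preferences that humans do not share. Xie et al. [1] take these preferences to be linear in a few features of each model, and show how human labels on a small set of anchors remove them. Their exact cost characterization takes the features as an input. They point out that fitting features from judge scores can confound a shared bias with quality, and they leave open a finite-confidence certificate with estimated features.

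Unknown features change the roles of the two resources. When features are known, judge queries measure biased scores and human labels measure the bias coefficients. When features are unknown, judge queries must also reveal which anchors each model resembles. Errors in this resemblance multiply errors in the labels, so a shortage of one resource can be offset by the other. We ask:

> With unknown bias features, which pairs of judge and human budgets suffice to identify the top-$k$ with confidence $1-\delta$?

**Main results.** Judges can save labels in the worst case only if their loadings stay away from a common mode (Section 4). Under a known bound of this kind and the parameter ranges of Assumption 1, we determine the whole minimax budget frontier up to powers of $\log N$ (Section 5). This gives the optimal cost for every pair of prices. The frontier is attained by an algorithm that certifies anchor coverage from noisy judge scores alone (Section 6).

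Two of the three terms in the frontier couple the budgets: they bound $JH$ and $J^2H$ from below. Neither appears in a leading-order analysis as $\delta\to0$. We show that the characteristic time stays small on every instance of the class, even when the true cost is polynomially larger.

**Roadmap.** Sections 4–6 give the necessary condition, the frontier and the algorithm. Section 7 reads off design rules. Appendix A proves the lower bound, Appendix B the upper bound, and Appendix C the remaining statements.

## 2 Related Work

**LLM judges with trusted labels.** The closest work is [1], whose observation model we use. Xu et al. [2] show that pairwise judge data cannot separate quality from an item-level bias. Zhou et al. [3] obtain efficient inference for a new model using observed response features. Ao et al. [4] study selective audits of a biased proxy. These works do not give a finite-sample trade-off for latent features.

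**Pure exploration.** Track-and-Stop attains the characteristic time as $\delta\to0$ [5, 6]. Simchowitz et al. [7] showed that moderate confidence can be governed by other quantities. We borrow their idea of comparing runs truncated on one arm. Linear pure exploration usually has known features [8]. Zhao et al. [9] allow an unknown compliance matrix and use instrumental variables. To our knowledge, no earlier result determines the joint budget when features and rewards are bought separately.

**Errors in variables.** Prediction from noisy covariates has been studied for synthetic control [10], weak factor models [11] and random designs [12]. There the data are given. Here the procedure chooses what to measure, and the lower bound must account for this freedom.

**Tools.** Our estimator is a ridge form of split-sample instrumental variables [13]. Anchor selection uses the exchangeability argument of Cohen et al. [14]. The $\sqrt M$ term is the Gaussian signal-detection rate [15]. The proof for the two coupled terms uses the sampling argument behind Oliveira's transfer principle [16], a Gaussian simulation related to adaptive composition in privacy [17], and Talagrand's inequality on the sphere [18].

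## 3 Problem Setup

**Model and notation.** Arm $i\in[N]$ has quality $\mu_i$ and features $\phi_i\in\mathbb R^r$. The judges have loadings $W\in\mathbb R^{M\times r}$. A judge query to arm $i$ costs $c_J$ and returns the scores of the whole panel,

$$x_i+\varepsilon,\qquad x_i=\mu_i\mathbf 1+W\phi_i,\qquad \varepsilon\sim\mathcal N(0,\Sigma).$$

A human query costs $c_h$ and returns $\mu_i+\mathcal N(0,\sigma_h^2)$. All noises are independent. The matrix $\Sigma\succ0$ and the variance $\sigma_h^2$ are known. The qualities, features and loadings are unknown and unbounded.

As in [1], put $\tau=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. We also define

$$\tau_\perp(W)=\min_{b\in\mathbb R^r}(\mathbf 1-Wb)^\top\Sigma^{-1}(\mathbf 1-Wb).$$

Orthogonal projection in whitened coordinates gives

$$\frac1{\tau_\perp(W)}=\min\{v^\top\Sigma v:\ v^\top\mathbf 1=1,\ W^\top v=0\}.\tag{1}$$

So $1/\tau_\perp$ is the variance of the best combination of judges that cancels every bias. Call an instance *balanced* if $\tau_\perp(W)\ge1/\sigma_J^2$, where $\sigma_J$ is a known number. On a balanced instance, $\mu_i=x_i^\top v$ for all $i$, for an unknown $v$ with $v^\top\Sigma v\le\sigma_J^2$.

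**Goal.** Let $\mathcal C(r,\Delta)$ be the class of balanced instances with $r$ features whose $k$th and $(k+1)$st largest qualities differ by at least $\Delta$. A procedure is *$\delta$-correct* if, on each instance of the class, it stops almost surely and returns the top-$k$ set with probability at least $1-\delta$.

It has *budgets* $(J,H)$ if, on each such instance, its expected numbers of judge and human queries are at most $J\sigma_J^2/\Delta^2$ and $H\sigma_h^2/\Delta^2$. The prices of one unit of each budget are

$$p_J=c_J\sigma_J^2/\Delta^2,\qquad p_h=c_h\sigma_h^2/\Delta^2 .$$

Throughout, $\lambda=\log(1/\delta)$, and $c,C$ denote positive universal constants that may change between lines.

**Assumption 1.** $1\le k\le N/2$, $\ 1\le r\le\min\{M-1,N/2\}$, $\ \delta\le1/10$, $\ \Delta\le\min\{\sigma_J,\sigma_h\}$, and $\sigma_J^2\ge2/\tau$.

The condition on $\Delta$ avoids rounding effects. The last condition excludes the nearly degenerate case in which balance forces $v$ to be close to the known vector $\Sigma^{-1}\mathbf 1/\tau$.

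## 4 Identifiability: Disagreement Replaces Known Features

Some balance condition is unavoidable, whatever else is known about the loadings.

**Proposition 2 (Balance is necessary).** *Let $\mathcal W$ be any nonempty set of loading matrices, and let $\tau_0=\inf_{W\in\mathcal W}\tau_\perp(W)$. Suppose that a procedure errs with probability at most $\delta\le1/10$, and has finite expected cost, on every instance with $W\in\mathcal W$ and boundary gap at least $\Delta$. Then on one such instance its expected query counts $n_J,n_h$ satisfy*

$$\frac{n_h}{\sigma_h^2}+\tau_0\,n_J\ \ge\ \frac{N-k}{2\Delta^2}\log\frac1{2.4\delta}.$$

If $\tau_0=0$, no number of judge queries lowers this label requirement. If $\tau_0>0$, every instance is balanced with $\sigma_J^2=1/\tau_0$.

**Example 3 (Two verbose judges).** Let $M=2$, $r=1$ and $\Sigma=I$, with loadings $(w_1,w_2)\ne0$. Then $\tau_\perp=(w_1-w_2)^2/(w_1^2+w_2^2)$. For loadings $(1,2)$, the weights $v=(2,-1)$ cancel the bias with variance $5$. For equal loadings $\tau_\perp=0$, and a change in one model's verbosity looks exactly like a change in its quality.

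## 5 Matching Cost Complexity

### 5.1 The budget frontier

Define

$$\Psi_r(H)=N\sqrt{\lambda(M+\lambda)}+\frac{\lambda Nr^2}{H}+\sqrt{\frac{\lambda NMr^3}{H}}.\tag{2}$$

**Theorem 4 (Budget frontier).** *Under Assumption 1, the following hold on $\mathcal C(r,\Delta)$.*

*(a) If a $\delta$-correct procedure has budgets $(J,H)$, then either $H\ge cN\lambda$, or*

$$H\ge cr\lambda\qquad\text{and}\qquad J\ge c\,\Psi_r(H)/\log N .$$

*(b) Some $\delta$-correct procedure has budgets $(0,\ CN\lambda\log N)$. For every $h\in[r\lambda,N\lambda]$, some $\delta$-correct procedure has budgets*

$$\big(C\,\Psi_r(h)\log^3N,\ \ Ch\log^2N\big).$$

### 5.2 The optimal cost

**Corollary 5.** *Under Assumption 1, the minimax expected cost of $\delta$-correct identification on $\mathcal C(r,\Delta)$ lies between $cF/\log N$ and $CF\log^3N$, where $F=\min\{\lambda Np_h,\ F_0\}$ and*

$$F_0=\lambda\,(Np_J+rp_h)+\lambda^{1/2}\Big(N\sqrt M\,p_J+r\sqrt{Np_Jp_h}\Big)+\lambda^{1/3}\,r\,\big(NMp_J^2p_h\big)^{1/3}.\tag{3}$$

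The first term pays for judging every arm and labeling about $r$ anchors. It dominates, up to constants, once $\lambda\ge M$. The standard change-of-measure bound sees nothing beyond this term.

To make that precise, let $T^*$ be the characteristic time of an instance. This is the least cost of fractional query counts that give total KL divergence at least $1$ from every alternative. We allow as alternatives all balanced instances, of any rank, with a different top-$k$ set.

**Proposition 6.** *Under Assumption 1, every instance in $\mathcal C(r,\Delta)$ has $T^*\le144(Np_J+rp_h)$.*

For example, take $M=r+1$, $N=r^2$, $Np_J=rp_h$ and $\delta=1/10$. Every instance has $T^*\le288\,rp_h$. Yet every $\delta$-correct procedure pays at least $c\,r^{3/2}p_h/\log r$ on some instance.

### 5.3 Why adaptivity does not remove the coupled terms

In the hard instance, one arm has a latent direction equal to the direction that humans reward. Detecting this match requires information about both directions, which yields the bound on $JH$. The judge scores also pass through an unknown embedding into $\mathbb R^M$. Learning that embedding is a third source of error, which yields the bound on $J^2H$.

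An adaptive procedure could try to avoid this third error by measuring a few anchors very precisely. We prevent this with a *mask*, a set of additional bias factors that do not affect quality. With the mask present, all judge answers on the other arms can be simulated from one isotropic measurement of the embedding. A transport inequality then converts the small information about the special arm into a small change in the human answers.

## 6 Algorithm: Cover and Transfer

### 6.1 Units and estimators

Let $u=\Delta/C_0$ for a large universal constant $C_0$. Multiply judge answers by $\sigma_J\Sigma^{-1/2}/u$ and human answers by $1/u$. A *block* is the average of $\lceil\sigma_J^2/u^2\rceil$ judge answers or of $\lceil\sigma_h^2/u^2\rceil$ human answers on one arm. Under Assumption 1, a block uses at most a constant number of budget units.

In these units, used here and in Appendix B, $\mu_i=x_i^\top v$ with $\|v\|\le1$, and blocks have noise covariance at most the identity. The *approximate rank* $d$ is the least $d\ge1$ such that every $x_i$ lies within distance $1/4$ of one $d$-dimensional subspace. Always $d\le\min\{r+1,M,N\}$.

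Let $A$ be a list of $a$ anchors, possibly with repeats, and let $X\in\mathbb R^{a\times M}$ have their judge means as rows. The leverage of an arm with judge mean $x$ is

$$\ell=x^\top(I+X^\top X)^{-1}x .$$

We take the following independent measurements:

- two copies $X_1,X_2$ of $X$, with $m$ blocks per row;
- two copies $\hat x_1,\hat x_2$ of $x$, with $n$ blocks each;
- a vector $y$ of anchor labels, with $t$ human blocks per entry.

With $\widehat K=I+X_1X_2^\top$, define

$$\hat\ell=\hat x_1^\top\hat x_2-\hat x_1^\top X_2^\top\widehat K^{-1}X_1\hat x_2,\qquad \hat\mu=y^\top\widehat K^{-1}X_1\hat x_2 .\tag{4}$$

Both are set to zero if $\widehat K$ is singular. The estimate $\hat\ell$ uses no human labels.

**Lemma 7.** *There is a universal $\Gamma\ge2$ with the following property. Let $\bar\lambda\ge1$ and $a\le32M$, and suppose that*

$$n\ge n_0:=\Big\lceil\Gamma\sqrt{\bar\lambda(M+\bar\lambda)}\Big\rceil,\qquad m\ge m_0(a):=\Big\lceil\Gamma\sqrt{(a+\bar\lambda)(M+\bar\lambda)}\Big\rceil .$$

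*Then $|\hat\ell-\ell|\le(1+\ell)/4$ with probability at least $1-Ce^{-\bar\lambda}$. If also*

$$t\ge\bar\lambda,\qquad nt\ge a\bar\lambda\,(1+M/m),\tag{5}$$

*then $|\hat\mu-\mu|\le C\sqrt{1+\ell}$ with probability at least $1-Ce^{-\bar\lambda}$.*

### 6.2 The procedure

**Algorithm 1 (Cover and Transfer).** The inputs are $\Delta,\delta,\Sigma,\sigma_J,\sigma_h$ and a label parameter $h$. Set $\bar\lambda=\lambda+C_1\log N$ for a large universal $C_1$. Set $L=\lceil4\log_2N\rceil$ and $R=[N]$.

1. **Cover, using judges only.** For $a=1,2,4,\dots$, up to the first power of two that is at least $16\min\{N,M\}$, repeat the following $L$ times. Leave this step as soon as $R$ is empty.
   - Draw a list $A$ of $a$ independent uniform elements of $R$.
   - Compute $\hat\ell_i$ for all $i\in R$ from fresh data, with $n=n_0$ and $m=m_0(a)$. The copies $X_1,X_2$ are shared across $i$.
   - Assign to $A$ each $i$ with $\hat\ell_i\le3/2$, and delete these arms from $R$.
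2. **Allocate.** Let $\bar a$ be the last list size used. Let $Q$ be $\Psi_{\bar a}(h)$ with $\bar\lambda$ in place of $\lambda$. Set
$$t=\lceil\bar\lambda+h/\bar a\rceil,\qquad n=\lceil\Gamma Q/N\rceil,\qquad m=\lceil\Gamma Q/\bar a\rceil+m_0(\bar a).$$
3. **Transfer.** For each list, compute $\hat\mu_i$ by (4) for its assigned arms, using fresh data. The anchor data are shared within the list. Estimate each arm still in $R$ by the mean of $\lceil\bar\lambda\rceil$ human blocks.
4. Return the $k$ arms with the largest estimates.

**Theorem 8 (Upper bound).** *Let $N\ge2$, $\delta\le1/10$, $\Delta\le\min\{\sigma_J,\sigma_h\}$ and $0<h\le N\lambda$. On every balanced instance, of any rank and any gap, Algorithm 1 estimates all qualities within $\Delta/3$ (in the original units) with probability at least $1-\delta$. Its expected usage, in budget units, is*

$$H\le C(h+d\lambda)\log^2N,\qquad J\le C\,\Psi_d(h)\log^3N,$$

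*where $d$ is the approximate rank of the instance. The same holds for independent centered sub-Gaussian noise with variance proxies $\Sigma$ and $\sigma_h^2$, even if its law is unknown and depends on the arm.*

All human queries are fixed once Step 1 ends, so they can be issued in one batch. The only linear algebra is solving systems of size at most $\bar a$. The gap need not be known either.

**Corollary 9 (Unknown gap).** *Under Assumption 1, there is a procedure that is not given $\Delta$ and errs with probability at most $\delta$ on every balanced instance without a boundary tie. On $\mathcal C(r,\Delta)$ its expected cost is at most $CF\log^3N$, with $\lambda$ replaced by $\lambda+\log\log(4\min\{\sigma_J,\sigma_h\}/\Delta)$.*

## 7 Allocation Structure and Design Rules

### 7.1 The exchange rate

At constant confidence, and ignoring logarithms, the frontier has three regimes for $r\le H\ll N$.

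| Range of $H$ | Required $J$ | Effect of doubling $H$ |
|---|---|---|
| $H\le\min\{r^2/\sqrt M,\ Nr/M\}$ | $Nr^2/H$ | divides $J$ by $2$ |
| $Nr/M\le H\le r^3/N$ | $\sqrt{NMr^3/H}$ | divides $J$ by $\sqrt2$ |
| $H\ge\max\{r^2/\sqrt M,\ r^3/N\}$ | $N\sqrt M$ | none |

All three can occur in one problem. For $(r,M,N)=(z^8,z^{13},z^{14})$, the transitions are at $H=z^9$ and $H=z^{10}$.

### 7.2 Practical interpretation

Up to logarithms, the algorithm spends $J/N$ on each arm, and $J/r$ and $H/r$ on each anchor. The two coupled terms in (2) are the two parts of condition (5).

If $r^2\le\lambda\min\{M,N\}$, the first term of (2) dominates for all $H\ge r\lambda$. Order $r\lambda$ labels are then enough, and further labels bring no worst-case saving until $H$ approaches $N\lambda$.

Unknown features have a price even at rank one. Suppose $\Sigma=I$, $\sigma_J^2\asymp1/M$, and $\delta$ is constant. The direct-information term of [1] corresponds to order $1/(M\Delta^2)$ panel queries per arm. Here the requirement is of order $1/(\sqrt M\Delta^2)$, up to logarithms, because each arm must be checked for a bias direction that no anchor covers.

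## 8 Discussion and Limitations

**Minimax scope.** The frontier is a worst-case statement. Theorem 8 adapts to approximate rank, but we do not claim optimality on each instance. The bounds differ by powers of $\log N$, the constants are not tuned, and we report no experiments.

**What must be assumed.** The algorithm needs $\sigma_J$, bounds on the noise, and unbiased human labels. By Proposition 2, a procedure that stays valid without any balance bound loses the worst-case saving in labels.

**Query model.** As in [1], one judge query returns the whole panel. Buying individual judges' scores is a different problem, whose frontier we leave open.

## A Proof of the Lower Bound

We prove Theorem 4(a), using the following published facts.

- **Change of measure** [6, Lemma 1]. Suppose a procedure errs with probability at most $\delta$ on two instances with different answers. Then its expected query counts under the first, weighted by the per-query KL divergences, sum to at least $\log(1/(2.4\delta))$.
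- **Restricted isometry** [19, Theorem 5.65]. Let $\beta_1,\dots,\beta_{N'}$ be independent and uniform on $S^{d-1}$, with $d\ge C(s+1)\log(eN')$. With probability at least $1-2e^{-cd}$, every $g$ with at most $s+1$ nonzero entries satisfies
$$\tfrac12\|g\|^2\le\Big\|\sum_qg_q\beta_q\Big\|^2\le\tfrac32\|g\|^2 .$$
We call such a family *isometric*.
- **Gaussian matrices** [19, Corollary 5.35]. A $d\times b$ standard Gaussian matrix with $b\ge d$ has least singular value at least $\sqrt b-\sqrt d-z$, with probability at least $1-2e^{-z^2/2}$.
- **Transport on the sphere** [18]. Let $\sigma$ be uniform on $S^{d-1}$, $d\ge3$. Every law $\nu$ on the sphere can be coupled with $\sigma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\sigma)/(d-2)$.

### A.1 A reduced problem

Whiten the judge scores and put $e=\Sigma^{-1/2}\mathbf 1$, so that $\|e\|^2=\tau$. Identify $e^\perp$ with $\mathbb R^{M'}$, where $M'=M-1$.

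Give $k-1$ arms quality $4\Delta$ and one decoy arm quality $3\Delta$, all with zero bias. The other $N'=N-k\ge N/2$ arms are *free*. Take vectors $\xi_1,\dots,\xi_{N'}\in\mathbb R^{M'}$ spanning at most $r$ dimensions, and $w\in\mathbb R^{M'}$ with $\|w\|\le2$. Give free arm $q$ the whitened judge mean and the quality

$$x_q=(12\Delta/\sigma_J)\,\xi_q,\qquad \mu_q=4\Delta\,\xi_q^\top w .$$

The vector $v=e/\tau+\sigma_Jw/3$ satisfies $v^\top e=1$, $v^\top x_q=\mu_q$, and $\|v\|^2\le1/\tau+4\sigma_J^2/9\le\sigma_J^2$. The biases $x_q-\mu_qe$ are linear in $\xi_q$ and orthogonal to $v$. By (1), this is a balanced instance with $r$ features.

Call the instance *null* if $\xi_q^\top w\le1/2$ for all $q$. Call it *$p$-planted* if $\xi_p^\top w=1$ and $\xi_q^\top w\le1/2$ for $q\ne p$. Both kinds lie in $\mathcal C(r,\Delta)$. The $k$th selected arm is the decoy in the first case and $p$ in the second. We call the latter answer "output $p$".

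Answers from the other arms, and components along $e$, have the same law in all these instances. We treat them as internal randomness. After rescaling, queries to free arm $q$ return

$$\xi_q+\mathcal N(0,I/\pi_J)\quad\text{or}\quad\xi_q^\top w+\mathcal N(0,1/\pi_h),\qquad \pi_J=\frac{144\Delta^2}{\sigma_J^2},\quad \pi_h=\frac{16\Delta^2}{\sigma_h^2}.$$

We say that a query *spends precision* $\pi_J$ or $\pi_h$. On instances in the class, the expected totals are at most $144J$ and $16H$.

### A.2 The label requirement

Let $\xi_1,\dots,\xi_r$ be orthonormal and let the other $\xi_q$ vanish. Compare $w=0$ with $w=\xi_p$, for $p\le r$. Only the human answers on arm $p$ differ. By change of measure, that arm receives expected human precision at least $2\log(1/(2.4\delta))$ under $w=0$. Summing over $p$ gives

$$H\ge cr\lambda.\tag{6}$$

### A.3 Truncated runs and the screening term

Set

$$J_*=14400J,\qquad H_*=1600H,\qquad j_*=J_*/N',\qquad h_*=H_*/N' .$$

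Choose $c_1>0$ such that the binary divergence satisfies $\mathrm{kl}(0.8,3\delta)\ge c_1\lambda$ for all $\delta\le1/10$. From now on assume $H<cN\lambda$, with $c$ small. Then $h_*\le c_1\lambda/4$, and (6) forces $N'\ge100$.

The *$p$-run* is the procedure interrupted just before any query that would violate one of four caps. The caps are total precisions $J_*$ and $H_*$, and precisions $j_*$ and $h_*$ on arm $p$. Let $E_p$ be the event that the $p$-run ends without interruption and does not output $p$.

Let $P_0$ be a random environment that is null with probability at least $0.99$. For each $p$, let $P_p$ be one that is $p$-planted with probability at least $1-\delta$. Then for some $p$,

$$P_0(E_p)\ge0.9,\qquad P_p(E_p)\le2\delta.\tag{7}$$

The second inequality holds for every $p$ by correctness. For the first, take $p$ uniformly at random and condition on a null instance. Each of the four caps is violated with probability at most $0.01$, by Markov's inequality. Output $p$ has probability at most $1/N'\le0.01$. So the average of $P_0(E_p^c)$ is at most $0.06$.

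Now let $P_0$ have all $\xi_q=0$. Under $P_p$, let $\xi_p=w$ be uniform on $\{\pm1/\sqrt{M'}\}^{M'}$, with the other $\xi_q=0$. For a standard normal $g$,

$$\mathrm{KL}\Big(\mathcal N(0,1)\,\Big\|\,\tfrac12\mathcal N(b,1)+\tfrac12\mathcal N(-b,1)\Big)=\frac{b^2}2-\mathbb E\log\cosh(bg)\le\min\Big\{\frac{b^2}2,\frac{b^4}4\Big\},$$

because $\log\cosh z\ge\max\{0,\ z^2/2-z^4/12\}$.

Reveal in advance all answers on arm $p$ that the caps allow. The judge answers have $M'$ independent coordinates of this form, with $b^2\le j_*/M'$. By (7) and data processing,

$$c_1\lambda\le\frac{h_*}2+\min\Big\{\frac{j_*}2,\frac{j_*^2}{4M'}\Big\}.$$

Therefore

$$J\ge cN\sqrt{\lambda(M+\lambda)}.\tag{8}$$

Suppose $r\le C(\lambda+\log N)$. By (6), the last two terms of $\Psi_r(H)$ are at most $CNr$ and $CN\sqrt{rM}$. Both are at most $C\log N$ times the first term, so (8) proves the theorem. We may thus assume that $r\ge C(\lambda+\log N)$ for a sufficiently large $C$.

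### A.4 The masked instance

In this appendix put $d=\lfloor r/16\rfloor$ and $s=\lfloor c_2d/\log N\rfloor\ge1$, with $c_2$ small enough for restricted isometry. Fix an isometric family of unit vectors $\beta_1,\dots,\beta_{N'}\in\mathbb R^d$. Draw independently:

- $\alpha_1,\dots,\alpha_{N'}$ uniformly from $S^{d-1}$;
- $U\in\mathbb R^{d\times M'}$ with independent $\mathcal N(0,1/M')$ entries;
- the mask $G\in\mathbb R^{d\times M'}$ with independent $\mathcal N(0,s/J_*)$ entries.

Give free arm $q$ the judge mean and the human mean

$$\xi_q=U^\top\alpha_q+G^\top\beta_q,\qquad \alpha_q^\top\theta .$$

Under $P_0$, the vector $\theta$ is an independent uniform point of the sphere. Under $P_p$, it equals $\alpha_p$.

The $\xi_q$ span at most $2d\le r$ dimensions. Since $M'\ge16d$, the restriction of $U$ to $\ker G$ has least singular value at least $1/2$, except with probability $2e^{-M'/50}$. On that event some $w$ satisfies $Gw=0$, $Uw=\theta$ and $\|w\|\le2$. Then $\xi_q^\top w=\alpha_q^\top\theta$ for all $q$.

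For independent uniform points of the sphere, $\mathbb P(\alpha_q^\top\theta>1/2)\le e^{-d/8}$. As $d\ge C(\lambda+\log N)$, a union bound shows that $P_0$ and $P_p$ meet the requirements of (7). Fix $p$ as in (7).

Let $\mathcal R$ be the event that $(\alpha_q)_{q\ne p}$ is isometric. It has probability at least $0.99$, so

$$P_0(E_p\mid\mathcal R)\ge0.8,\qquad P_p(E_p\mid\mathcal R)\le3\delta.\tag{9}$$

### A.5 Simulating adaptive judge queries

**A masking inequality.** Take any free arms $q_1,\dots,q_T$ and reals $g_1,\dots,g_T$. Let $\mathcal I=\{t:q_t\ne p\}$ and $\gamma=\sum_{t\in\mathcal I}|g_t|$. On $\mathcal R$,

$$\Big\|\sum_{t\in\mathcal I}g_t\alpha_{q_t}\Big\|^2\le3\Big\|\sum_{t\le T}g_t\beta_{q_t}\Big\|^2+\frac{3\gamma^2}s.\tag{10}$$

To prove this, assume $\gamma>0$ and draw $s$ indices from $\mathcal I$ independently, with probabilities $|g_t|/\gamma$. Form $\hat g\in\mathbb R^{N'}$ by adding $\gamma\,\mathrm{sign}(g_t)/s$ to coordinate $q_t$ for each drawn $t$. Let $\tilde g$ agree with $\hat g$, except that $\tilde g_p=\sum_{t\notin\mathcal I}g_t$. Both vectors have at most $s+1$ nonzero entries, so

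$$\Big\|\sum_q\hat g_q\alpha_q\Big\|^2\le\tfrac32\|\hat g\|^2\le\tfrac32\|\tilde g\|^2\le3\Big\|\sum_q\tilde g_q\beta_q\Big\|^2 .$$

Take expectations. On the left, use Jensen's inequality. On the right, the random vector has mean $\sum_tg_t\beta_{q_t}$ and total variance at most $\gamma^2/s$. This gives (10).

**The simulator.** Put $\Lambda=3J_*/s$, and let $\widehat U$ be $U$ plus independent $\mathcal N(0,1/\Lambda)$ noise in each entry. Let $\mathbf z$ be a list of $\lfloor j_*/\pi_J\rfloor$ conditionally independent draws from $\mathcal N(U^\top\alpha_p,I/\pi_J)$. Write $\mathcal D=(\widehat U,\mathbf z)$.

For a sequence of judge queries $q_1,\dots,q_T$ within the caps, define

$$\Xi_{tt'}=\frac s{J_*}\beta_{q_t}^\top\beta_{q_{t'}}+\mathbb 1\{t,t'\in\mathcal I\}\Big(\frac{\mathbb 1\{t=t'\}}{\pi_J}-\frac{\alpha_{q_t}^\top\alpha_{q_{t'}}}\Lambda\Big).$$

On $\mathcal R$ this matrix is positive semidefinite. Indeed, (10), Cauchy–Schwarz and $T\pi_J\le J_*$ give

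$$g^\top\Xi g\ge\frac1{\pi_J}\sum_{t\in\mathcal I}g_t^2-\frac{\gamma^2}{J_*}\ge0 .$$

The simulator privately generates centered Gaussian vectors $\zeta_1,\zeta_2,\dots\in\mathbb R^{M'}$. Their coordinates are independent, and each has covariance $\Xi$ across time. It draws $\zeta_t$ from its conditional law given the earlier ones, which requires only $q_1,\dots,q_t$.

If $q_t\ne p$, the simulator answers $\widehat U^\top\alpha_{q_t}+\zeta_t$. If $q_t=p$, it answers the next entry of $\mathbf z$ plus $\zeta_t$. It uses only $\mathcal D$, $(\alpha_q)_{q\ne p}$ and its private randomness.

**The simulation is exact.** Condition on $U$, $\theta$ and all $\alpha_q$, with $\mathcal R$ holding, and fix a query sequence. In both the real and the simulated environment, the answers are jointly Gaussian with means $U^\top\alpha_{q_t}$. Their coordinates are independent, each with covariance

$$\frac{\mathbb 1\{t=t'\}}{\pi_J}+\frac s{J_*}\beta_{q_t}^\top\beta_{q_{t'}} .$$

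In neither environment does an answer depend on later queries. Hence the conditional law of the next answer, given the earlier queries and answers, is the same in both. Human answers are conditionally independent of this noise and have the same law in both. By induction on time, the $p$-run of any adaptive procedure has the same law in the two environments.

### A.6 Information and transport

Let $\bar U=\mathbb E[U\mid\widehat U]$. The entries of $U-\bar U$ are independent, identically distributed centered Gaussians, independent of $\widehat U$. Since $\|\alpha_p\|=1$, the vector $(U-\bar U)^\top\alpha_p$ is independent of $(\widehat U,\alpha_p)$.

So $\mathbf z$ is a Gaussian observation of $\bar U^\top\alpha_p$, of total precision at most $j_*$, with further independent noise added. The mutual information therefore satisfies

$$I(\alpha_p;\mathcal D)=I(\alpha_p;\mathbf z\mid\widehat U)\le\frac{j_*}2\,\mathbb E\|\bar U^\top\alpha_p\|^2=\frac{j_*}2\cdot\frac\Lambda{\Lambda+M'} .$$

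Apply the transport inequality to the conditional law of $\alpha_p$ given $\mathcal D$. It yields a uniform vector $\theta'$, independent of $\mathcal D$, with

$$\mathbb E\|\alpha_p-\theta'\|^2\le\frac{j_*}{d-2}\min\Big\{1,\frac\Lambda{M'}\Big\}.\tag{11}$$

Draw $\alpha_p'$ from the same conditional law, independently of $(\alpha_p,\theta')$ given $\mathcal D$. Take all these variables independent of $(\alpha_q)_{q\ne p}$.

On $\mathcal R$, we can now realize both $p$-runs with the same judge simulator:

- For $P_p$, the human means are $\alpha_q^\top\alpha_p$ on arms $q\ne p$, and $1$ on arm $p$.
- For $P_0$, they are $\alpha_q^\top\theta'$ on arms $q\ne p$, and $\alpha_p'^\top\theta'$ on arm $p$.

The second description is valid because $(\mathcal D,\alpha_p')$ has the law of $(\mathcal D,\alpha_p)$ and is independent of $\theta'$.

Given $\mathcal D$, $\theta'$, $\alpha_p'$ and all $\alpha_q$, the two runs differ only in their human means. By the chain rule and the caps, their conditional KL divergence is at most

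$$2h_*+\frac{H_*}2\max_{q\ne p}\big(\alpha_q^\top(\alpha_p-\theta')\big)^2 .$$

For fixed $b$, the spherical tail bound gives $\mathbb E\max_{q\ne p}(\alpha_q^\top b)^2\le C\|b\|^2(\log N)/d$. Conditioning on $\mathcal R$ increases a nonnegative expectation by a factor of at most $1/0.99$. Convexity of KL, (9) and (11) now give

$$c_1\lambda\le2h_*+C\,\frac{H_*j_*\log N}{d^2}\min\Big\{1,\frac\Lambda{M'}\Big\}.$$

We have $2h_*\le c_1\lambda/2$, $d\asymp r$ and $\Lambda\le CJ(\log N)/r$. Hence

$$\lambda\le C\,\frac{HJ\log N}{Nr^2}\min\Big\{1,\frac{J\log N}{rM}\Big\}.$$

The two entries of the minimum give

$$J\ge\frac c{\log N}\cdot\frac{\lambda Nr^2}H,\qquad J\ge\frac c{\log N}\sqrt{\frac{\lambda NMr^3}H}.$$

Together with (6) and (8), this proves Theorem 4(a). ∎

## B Proof of the Upper Bound

### B.1 Proof of Lemma 7

Write $\lambda$ for $\bar\lambda$ in this subsection. Put

$$a_+=a+\lambda,\qquad M_+=M+\lambda,\qquad \kappa=1+M_+/m,\qquad \gamma=\Gamma^{-1/2}.$$

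Constants below do not depend on $\Gamma$. The hypotheses, with $a_+\le32M_+$, imply

$$\frac{a_+}m,\quad\frac{\sqrt{a_+M_+}}m,\quad\frac{\kappa\lambda}n,\quad\frac{\kappa\sqrt{\lambda a_+}}n\ \le\ C\gamma^2.\tag{12}$$

We use one concentration bound. Let $Z$ have $b$ independent centered sub-Gaussian rows with proxy $\varsigma^2I$. Let $D$ have $b'$ columns and be independent of $Z$. With probability at least $1-e^{-\lambda}$,

$$\|ZD\|\le C\varsigma\|D\|\sqrt{b+b'+\lambda}.\tag{13}$$

Indeed, for unit vectors $f,g$, the variable $f^\top ZDg$ has proxy $\varsigma^2\|D\|^2$ given $D$. A union bound over $1/4$-nets of the two spheres gives (13). We apply it a bounded number of times, and work on the event that all applications hold.

**Exact identities.** Let $K=I+XX^\top$, $\alpha=K^{-1}Xx$ and $\rho=x-X^\top\alpha$. Then $X\rho=\alpha$ and $(I+X^\top X)\rho=x$, so

$$\ell=x^\top\rho=\|\alpha\|^2+\|\rho\|^2 .$$

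Write $X_j=X+Z_j$, $\hat x_j=x+z_j$ and $y=Xv+\eta$. Put $u_j=z_j-Z_j^\top\alpha$, so that $\hat x_j=X_j^\top\alpha+\rho+u_j$. Define

$$b_1=Z_1\rho+X_1u_2,\qquad b_2=Z_2\rho+X_2u_1 .$$

Using $X\rho=\alpha$, we get

$$X_1\hat x_2=\widehat K\alpha+b_1,\qquad X_2\hat x_1=\widehat K^\top\alpha+b_2,$$

$$\hat x_1^\top\hat x_2=\alpha^\top\widehat K\alpha+\alpha^\top(b_1+b_2)+\|\alpha\|^2+(\rho+u_1)^\top(\rho+u_2).$$

Now set $V=K^{-1/2}\widehat KK^{-1/2}$, $Y=K^{-1/2}X$ and $f_j=K^{-1/2}b_j$. When $\widehat K$ is invertible, substitution in (4) gives

$$\hat\ell-\ell=\rho^\top(u_1+u_2)+u_1^\top u_2-f_2^\top V^{-1}f_1,\tag{14}$$

$$\hat\mu-\mu=\eta^\top\alpha-\rho^\top v+(Yv)^\top V^{-1}f_1+\eta^\top K^{-1/2}V^{-1}f_1.\tag{15}$$

Since $\|Y\|\le1$ and $\|K^{-1/2}\|\le1$, the scale of $X$ plays no further role.

**Anchor noise.** By (13), $\|Z_j\|\le C\sqrt{M_+/m}$. By (12) and (13),

$$\|Z_jY^\top\|\le C\gamma,\qquad\|Z_j\rho\|\le C\gamma\|\rho\|,\qquad\|Z_1Z_2^\top\|\le C\|Z_2\|\sqrt{a_+/m}\le C\gamma^2 .$$

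We have $\widehat K-K=Z_1X^\top+XZ_2^\top+Z_1Z_2^\top$, so $\|V-I\|\le C\gamma$. For large $\Gamma$, the matrix $V$ is invertible and $\|V^{-1}\|\le2$.

Put $Y_j=K^{-1/2}X_j$, so that $\|Y_j\|\le C\sqrt\kappa$. Then $f_1=e_1+Y_1z_2$ and $f_2=e_2+Y_2z_1$, where

$$e_1=K^{-1/2}Z_1\rho-YZ_2^\top\alpha-K^{-1/2}Z_1Z_2^\top\alpha$$

and $e_2$ is defined by exchanging the indices. The $e_j$ depend only on $Z_1,Z_2$, and $\|e_j\|\le C\gamma\sqrt\ell$. Applying (13) to $z_2$ gives

$$\|f_1\|\le C\gamma\sqrt\ell+C\sqrt{\kappa a_+/n}.\tag{16}$$

**The leverage estimate.** The vectors $u_1,u_2$ are independent and sub-Gaussian with proxy $\varsigma^2I$, where

$$\varsigma^2=\frac1n+\frac\ell m\le\frac{\gamma^2(1+\ell)}{\sqrt{\lambda M_+}} .$$

By (13),

$$|\rho^\top u_j|\le C\varsigma\sqrt{\ell\lambda}\le C\gamma(1+\ell),\qquad |u_1^\top u_2|\le C\varsigma\sqrt\lambda\,\|u_2\|\le C\varsigma^2\sqrt{\lambda M_+}\le C\gamma^2(1+\ell).$$

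Split the last term of (14) as

$$e_2^\top V^{-1}e_1+e_2^\top V^{-1}Y_1z_2+z_1^\top Y_2^\top V^{-1}f_1 .$$

In the second summand $z_2$ is independent of its coefficient, and in the third $z_1$ is. By (12), (13) and (16), the sum has absolute value at most

$$C\gamma^2\ell+C\sqrt{\kappa\lambda/n}\,\big(\|e_2\|+\|f_1\|\big)\le C\gamma^2(1+\ell).$$

Thus $|\hat\ell-\ell|\le C\gamma(1+\ell)\le(1+\ell)/4$ for large $\Gamma$.

**The quality estimate.** The noise $\eta$ is independent of all judge data and has proxy $I/t$. By (13), the four terms of (15) are bounded in absolute value by

$$C\sqrt{\ell\lambda/t},\qquad\sqrt\ell,\qquad2\|e_1\|+C\sqrt{\kappa\lambda/n},\qquad C\|f_1\|\sqrt{\lambda/t}.$$

Since $t\ge\lambda$, the first three are at most $C\sqrt{1+\ell}$. Since $\kappa\le2(1+M/m)$, conditions (5) and (12) give

$$\frac{\kappa a_+\lambda}{nt}\le\frac{\kappa a\lambda}{nt}+\frac{\kappa\lambda}n\le C .$$

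By (16), the fourth term is also at most $C\sqrt{1+\ell}$. ∎

### B.2 Correctness

All lists have $a\le32\min\{N,M\}$, so the first part of Lemma 7 applies in Step 1. In Step 3 we have $n\ge n_0$, $m\ge m_0(a)$ and $t\ge\bar\lambda$. The second and third terms of $Q$ give

$$nt\ge\frac{\Gamma Qh}{N\bar a}\ge\Gamma\bar a\bar\lambda,\qquad nmt\ge\frac{\Gamma^2Q^2h}{N\bar a^2}\ge\Gamma^2\bar a\bar\lambda M .$$

Hence (5) holds for every list.

The algorithm computes at most $CN\log^2N$ estimates. For large $C_1$, with probability at least $1-\delta$, all the conclusions of Lemma 7 hold and all direct human means are within $2$ of their targets.

On this event, an assigned arm has $\frac34\ell-\frac14\le\frac32$, so $\ell\le3$. Every quality estimate is then within a universal constant of its target. For large $C_0$, this is at most $\Delta/3$ in the original units.

### B.3 The size of the cover

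Consider a round with $a\ge16d$, and condition on the current set $R$. Let $x_{(0)},\dots,x_{(a)}$ be the judge means of independent uniform elements of $R$. Let $\ell$ be the leverage of $x_{(0)}$ relative to the others, and put $B=\sum_jx_{(j)}x_{(j)}^\top$.

The Sherman–Morrison formula gives $\ell/(1+\ell)=x_{(0)}^\top(I+B)^{-1}x_{(0)}$. By the definition of $d$, the eigenvalues of $B$ beyond the largest $d$ sum to at most $(a+1)/16$. Exchangeability then yields

$$\mathbb E\frac\ell{1+\ell}=\frac{\mathbb E\operatorname{tr}[B(I+B)^{-1}]}{a+1}\le\frac d{a+1}+\frac1{16}\le\frac18 .$$

Therefore $\mathbb P(\ell>1)\le1/4$. By Lemma 7, an arm with $\ell\le1$ is assigned with probability at least $0.9$. So the round removes at least half of $R$ in expectation.

The first power of two that is at least $16d$ is among the allowed list sizes. After its $L$ rounds, $\mathbb E|R|\le N2^{-L}\le N^{-3}$. Hence, except with probability $N^{-3}$, Step 1 empties $R$ and $\bar a\le32d$.

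### B.4 Expected usage

Since $\bar a\le32\min\{N,M\}$ and $h\le N\bar\lambda$,

$$\bar a\,m_0(\bar a)\le C\Big(\bar a^{3/2}\sqrt M+N\sqrt{\bar\lambda(M+\bar\lambda)}\Big)\le CQ .$$

Also $Nn_0\le CQ$, and $Q\le C\,\Psi_{\bar a}(h)\log N$.

There are at most $C\log^2N$ rounds, and the list sizes sum to at most $2L\bar a$. Steps 1 and 3 therefore use at most

$$CNn_0\log^2N+2Nn+CL\bar am\le C\,\Psi_{\bar a}(h)\log^3N$$

judge blocks. The anchors receive at most $2L\bar at\le C(h+\bar a\lambda)\log^2N$ human blocks.

When $\bar a\le32d$, these are the claimed bounds. Otherwise $\bar a\le32N$, so they grow by a factor of at most $CN^2$. Arms left in $R$ add at most $N\lceil\bar\lambda\rceil$ human blocks. Both exceptions have probability at most $N^{-3}$ and change the expected usage only by a constant factor. Only sub-Gaussian bounds on the noise were used, so Theorem 8 follows.

For Theorem 4(b), use $d\le r+1\le2r$ and note that errors of at most $\Delta/3$ preserve a gap of $\Delta$. Its first claim follows by averaging $\lceil18\sigma_h^2\Delta^{-2}\log(2N/\delta)\rceil$ human labels on each arm. ∎

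## C Remaining Proofs

### C.1 Proposition 2

Take all features to be zero. Give $k-1$ arms quality $2\Delta$, one arm quality $\Delta$, and the other $N-k$ arms quality $0$. The law of this instance does not depend on $W$.

Fix one of the last $N-k$ arms, $p$, and any $W\in\mathcal W$. Let $b$ attain the minimum defining $\tau_\perp(W)$. Change that arm to $\mu_p=2\Delta$ and $\phi_p=-2\Delta b$. The top-$k$ set changes, and the gap is still at least $\Delta$.

The KL divergences per query on arm $p$ are $2\Delta^2/\sigma_h^2$ for humans and $2\Delta^2\tau_\perp(W)$ for judges. Apply change of measure, take the infimum over $W$, and sum over $p$. ∎

### C.2 Corollary 5

A procedure with worst-case expected cost $\mathcal K$ has budgets $(\mathcal K/p_J,\mathcal K/p_h)$. By Theorem 4(a), either $\mathcal K\ge c\lambda Np_h$, or

$$\mathcal K\ge c\lambda rp_h\qquad\text{and}\qquad\mathcal K\ge c\,p_J\Psi_r(\mathcal K/p_h)/\log N .$$

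Solving the last inequality for each term of (2) gives $\mathcal K\ge cF_0/\log N$.

For the upper bound, use human labels alone if $\lambda Np_h\le F_0$. Otherwise take

$$h=r\lambda+r\sqrt{\lambda Np_J/p_h}+r\big(\lambda NMp_J^2/p_h^2\big)^{1/3}.$$

Then $hp_h\le F_0<\lambda Np_h$, so $h\in[r\lambda,N\lambda]$. Substitution gives $p_hh+p_J\Psi_r(h)\le CF_0$, and Theorem 4(b) applies. ∎

### C.3 Proposition 6

Work in whitened coordinates. The $x_i$ span at most $r+1$ dimensions. By the Kiefer–Wolfowitz theorem [20], there are weights $\omega_i\ge0$ summing to $r+1$ such that $B=\sum_i\omega_ix_ix_i^\top$ is invertible on that span and $x_p^\top B^\dagger x_p\le1$ for every $p$.

For a given $p$, put $\alpha_i=\omega_ix_i^\top B^\dagger x_p$. Then

$$x_p=\sum_i\alpha_ix_i,\qquad\mu_p=\sum_i\alpha_i\mu_i,\qquad\sum_{i:\,\omega_i>0}\alpha_i^2/\omega_i\le1 .$$

Give arm $i$ a total of $\sigma_J^2(1+\omega_i)$ judge queries and $\sigma_h^2\omega_i$ human queries. For an alternative with $\mu_i'=x_i'^\top v'$ and $\|v'\|\le\sigma_J$, the total divergence $D$ satisfies

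$$2D=\sigma_J^2\sum_i(1+\omega_i)\|x_i'-x_i\|^2+\sum_i\omega_i(\mu_i'-\mu_i)^2 .$$

We also have the identity

$$\mu_p'-\mu_p=(x_p'-x_p)^\top v'+\sum_i\alpha_i(x_i-x_i')^\top v'+\sum_i\alpha_i(\mu_i'-\mu_i).$$

By Cauchy–Schwarz, each of the three terms is at most $\sqrt{2D}$ in absolute value. Changing the top-$k$ set requires moving some quality by at least $\Delta/2$, so $D\ge\Delta^2/72$. Rescaling the counts gives

$$T^*\le72\big[(N+r+1)p_J+(r+1)p_h\big]\le144(Np_J+rp_h).\qquad∎$$

### C.4 Corollary 9

For $j=1,2,\dots$, run the procedure of Appendix C.2 on fresh data, with $\Delta_j=2^{-j}\min\{\sigma_J,\sigma_h\}$ and $\delta_j=\delta/(2j^2)$. Each run estimates all qualities within $\Delta_j/3$ with probability at least $1-\delta_j$. Stop when the estimated boundary gap exceeds $2\Delta_j/3$, and return the estimated top-$k$ set. The total error probability is at most $\sum_j\delta_j\le\delta$.

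Let $j_0$ be the first index with $\Delta_{j_0}\le\Delta/2$. From then on, each round stops with probability at least $19/20$.

The function $F$ scales as $\Delta^{-2}$ and is nondecreasing in $\lambda$, while $F/\lambda$ is nonincreasing in $\lambda$. So the cost bounds of the rounds before $j_0$ form a geometrically dominated sum. Round $j_0+i$ is reached with probability at most $20^{-i}$, and its cost bound is at most $4^i(1+i)$ times that of round $j_0$.

The total is therefore at most a constant times the bound for round $j_0$. Since $j_0\le\log_2(4\min\{\sigma_J,\sigma_h\}/\Delta)$, the claim follows. ∎
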